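# Islands in QP Based PINN Training: A Sensor Threshold for Steady 2D Periodic Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A Physics-Informed Neural Network (PINN) can be trained by minimizing the PDE residual subject to a bound on the data misfit, using a quadratic program (QP) based descent law. We ask how much data this formulation needs in order to have no grossly wrong local minima. We treat steady periodic Navier–Stokes flow in two dimensions, with the strong-form residual integrated exactly and with the true velocity and its gradient of order one. Let $\nu=1/\mathrm{Re}$, and let $\ell$ be the larger of the sensor spacing and the data tolerance. If $\ell\ll\sqrt\nu$, every global minimizer is uniformly accurate. However, if the true speed is bounded below and $\nu\ll\ell\ll\sqrt\nu$, then for every sensor layout there is a local minimizer in function space whose velocity is wrong by more than 50% at some point, even with exact data. It lies behind a loss barrier that the QP based flow cannot cross in any network. Such minimizers disappear when $\ell\ll\nu$. For these flows and small tolerance, a grid of order $\mathrm{Re}$ sensors therefore determines the solution, while order $\mathrm{Re}^2$ sensors are needed to remove the traps. For any flow of order one, sufficiently dense and accurate measurements with small gaps produce $2^{\Omega(\mathrm{Re}^2)}$ local minimizers.

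## 1 Introduction

PINNs (Raissi et al., 2019) are widely used to reconstruct flows from scattered measurements (Raissi et al., 2020). Training them can fail for reasons that lie in the optimization (Krishnapriyan et al., 2021). Williams et al. (2024) proposed treating the data as a constraint, set at the noise level, and minimizing the physics loss by QP based gradient descent (QPGD). They expected that their convergence assumptions fail for real PINNs and that training may be drawn to one of many "islands". They recommended pretraining with a static loss. Their work leaves open whether such islands exist, whether the network or the physics causes them, and how much data removes them.

We answer these questions for steady periodic Navier–Stokes flow in two dimensions, with an exactly integrated residual. For flows whose speed is bounded below, we prove that the feasible states of low loss split into islands over a wide range of sensor spacings, although the data determine the flow throughout that range. The wrong island contains a small vortex pair that holds its position against the stream. The result applies to every sensor layout, and the spacing at which it ends is sharp up to a constant factor. For general flows we construct exponentially many local minimizers when dense measurements have gaps. All of these traps exist in function space, so a larger network does not remove them.

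The QP law comes from control barrier functions (Ames et al., 2017) and is a form of the safe gradient flow of Allibhoy and Cortés (2024). That theory identifies the equilibria with the Karush–Kuhn–Tucker (KKT) points. We study where those points lie for a PDE.

Known positive results concern other settings or other algorithms. Lemoine and Münch (2019) show that a least-squares functional for the unsteady Navier–Stokes problem, without data, has only solutions as critical points. Sirignano et al. (2026) prove global convergence of wide PINNs for a class of nonlinear equations. Finitely many point values determine a two-dimensional flow (Foias and Temam, 1984), and nudging methods recover it from enough observations (Azouani et al., 2014; Li et al., 2023). Experiments by Gopakumar et al. (2022) suggest that sparse data make the PINN landscape easier to traverse. Our case study shows that exact data can also do the opposite.

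On the negative side, Cox (2015) constructs data for which a parabolic assimilation cost has a critical point of large Morse index. Frank et al. (2025) study observability and optimization difficulty for the Kuramoto–Sivashinsky equation. Nonzero minima of residual functionals have been computed near bifurcations and named ghost states (Zheng et al., 2025), and we borrow the name. We know of no earlier proof that consistent, determining data leave spurious minima in the Navier–Stokes residual, nor of a threshold for their removal.

## 2 Problem Statement and Intuition

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We write $\|\cdot\|$ for the $L^2$ norm and $\nabla^\perp=(-\partial_2,\partial_1)$. A state is a velocity and pressure pair in

$$\mathcal H=\{(u,p)\in H^2(\mathbb T^2;\mathbb R^2)\times H^1(\mathbb T^2)/\mathbb R:\ \operatorname{div}u=0\}.$$

Given a viscosity $\nu\in(0,1]$ and a force $F\in L^2$, the physics loss is

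$$f(u,p)=\|r\|^2,\qquad r=-\nu\Delta u+u\cdot\nabla u+\nabla p-F .$$

Sensors at arbitrary points $x_1,\dots,x_N$ report velocities $y_1,\dots,y_N$. Their spacing is $h=\max_x\min_j|x-x_j|$. Let $Iu$ and $y$ be the functions equal to $u(x_j)$ and $y_j$ on the Voronoi cell of $x_j$. Then $\|Iu-y\|$ is the area-weighted root mean square misfit, which on a uniform grid is the ordinary one. For a tolerance $\tau>0$, the training problem is

$$\min f\quad\text{subject to}\quad g:=\|Iu-y\|^2-\tau^2\le0 .\tag{1}$$

A KKT point is a feasible state at which $Df+\alpha Dg=0$ for some $\alpha\ge0$ with $\alpha g=0$.

A network is any $C^1$ map $\theta\mapsto(u_\theta,p_\theta)$ from a Euclidean space into $\mathcal H$. For a gain $c>0$, the mixed gradient in $\theta$ is

$$\xi=\nabla f+\alpha\nabla g,\qquad \alpha=\frac{\max\{-\nabla f^T\nabla g+cg,\,0\}}{|\nabla g|^2},$$

with $\alpha=0$ when the numerator vanishes. The QP flow is $\dot\theta=-\xi$, and QPGD is $\theta^{(t+1)}=\theta^{(t)}-\gamma\xi(\theta^{(t)})$. We omit the safeguard in the denominator, which is inactive in the analysis of Williams et al. (2024). Wherever $\alpha$ is defined,

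$$\nabla g^T\xi\ge cg,\qquad \nabla f^T\xi=|\xi|^2-c\alpha g .\tag{2}$$

To see why traps appear, consider a moderate velocity error in a unit stream, of width $w$ and streamwise length $L$. Its inertial residual costs about $w/L$ and its viscous residual about $\nu^2L/w^3$, for a total of at least $2\nu/w$. If the data force $w\lesssim\ell$, the cost is at least of order $1/R$, where $R=\ell/\nu$.

A large error can be cheaper. A vortex pair that reverses the stream can solve the inviscid equations exactly. At radius $\rho$ it costs $\nu^2/\rho^2$ in viscous residual, and cutting off its tail at distance $\ell$ costs $(\rho/\ell)^4$. The best choice of $\rho$ gives $R^{-4/3}\ll1/R$. Removing the vortex pair therefore requires a rise in the loss. The appendix makes this argument rigorous.

## 3 Islands and the Sensor Threshold

We use the following assumptions, with fixed numbers $\Gamma\ge1$ and $U>0$.

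**Assumption 1.** The true state $(u^*,p^*)\in\mathcal H$ has zero residual, $u^*\in C^2$, and $|u^*|,|\nabla u^*|\le\Gamma$.

**Assumption 2.** The noise level $\delta=\|Iu^*-y\|$ satisfies $\delta\le\tau/2$.

**Assumption 3.** The true speed satisfies $|u^*|\ge U$ on $\mathbb T^2$.

Every smooth divergence-free field satisfies Assumption 1 at every viscosity, for a suitable force. Assumption 2 allows exact data. Since $g$ is convex on $\mathcal H$ and the true state is strictly feasible, every local minimizer of (1) is a KKT point.

Write $e=u-u^*$ and $q=p-p^*$. Under Assumption 3, let

$$m(u)=\max_{\mathbb T^2}\frac{|e|}{|u^*|}$$

be the largest relative error. A *ghost* is a local minimizer in $\mathcal H$ with $m>1/2$.

The positive constants $c_0,c_1,C_0,C$ below depend only on $\Gamma$ and $U$. We consider lengths $\ell$ in the range

$$C_0\,\nu\le\ell\le c_0\sqrt\nu,\qquad\text{and set}\quad R=\frac\ell\nu,\quad \varepsilon=\frac{c_1}{\sqrt R\,\log R}.\tag{3}$$

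**Theorem 1 (Ghosts for every sensor layout).** *Let Assumptions 1–3 hold, and let $\ell=\max\{h,\tau\}$ satisfy (3).*

1. *No feasible state has both $f\le\varepsilon^2$ and $m=1/2$.*
2. *There is a state with $g<0$, $m>1/2$ and $f\le CR^{-4/3}<\varepsilon^2$.*
3. *Problem (1) has a ghost, and the ghost is not a global minimizer.*

*If the data are exact, the static loss $f+\lambda\|Iu-y\|^2$ also has a non-global ghost whenever $\ell=\max\{h,\nu^{1/2}\lambda^{-1/4}\}$ satisfies (3). In particular, if $h$ satisfies (3), this holds for every weight $\lambda\ge c_0^{-4}$.*

The feasible set is convex, but its part with $f\le\varepsilon^2$ is disconnected. The key step is a quantitative form of a rigidity property of planar Euler flows without stagnation points (Hamel and Nadirashvili, 2019). All proofs for this section are in the appendix.

**Corollary 2 (Training is trapped).** *Under the hypotheses of Theorem 1, take any network, any gain $c>0$, and an initial parameter with $g\le0$, $f\le\varepsilon^2$ and $m>1/2$. Then $m>1/2$ along the QP flow for as long as it exists. The same holds at every QPGD iterate if, for some $\beta\ge\ell^{-2}$,*

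$$\alpha(\theta^{(t)})\le\beta\ \text{ for all }t,\qquad \gamma\le\min\{1/c,\ 2/(L_f+\beta L_g)\},$$

*where $L_f,L_g$ are Lipschitz constants of $\nabla f,\nabla g$ along the steps.*

The next result allows stagnation points. It shows that each gap in otherwise dense data can hold a ghost, independently of the other gaps.

**Theorem 3 (Exponentially many local minimizers).** *Let Assumption 1 hold and let $\ell$ satisfy (3). Let $B_1,\dots,B_n$ be open discs of radius $\ell$, with centers at least $C_0\ell$ apart, on which $|u^*|\ge U$. Put $m_i=\sup_{B_i}|e|/|u^*|$. There is $\eta>0$, depending on $\nu$, the flow and the discs, with the following property.*

*Suppose that the discs contain no sensor, that every point outside them is within $\eta$ of a sensor, and that Assumption 2 holds with $\tau\le\eta$. Then for every $\mathcal J\subset\{1,\dots,n\}$, problem (1) has a local minimizer with*

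$$m_i>\tfrac12\ \ (i\in\mathcal J),\qquad m_i<\tfrac12\ \ (i\notin\mathcal J),\qquad \|e\|^2\ge C^{-1}|\mathcal J|\,\ell^2R^{-2/3}.$$

If $\max|u^*|\ge2U$ and $\nu$ is small, one can take $\ell=C_0\nu$ and $n$ of order $\nu^{-2}$. This gives $2^{\Omega(\mathrm{Re}^2)}$ local minimizers. At least half of them have a root mean square error bounded below independently of $\mathrm{Re}$.

The last result, which is more elementary, explains both ends of the range (3). Part 2 adapts the argument of Azouani et al. (2014).

**Theorem 4 (Recovery).** *Let Assumptions 1 and 2 hold.*

1. *If $h\le c_0\sqrt\nu$, every global minimizer of (1) has $\|e\|_\infty\le C\tau/\sqrt\nu$.*
2. *If $h\le c_0\sqrt\nu$ and the data are exact, every strong solution of the nudged equation $\partial_tu+r=-12\Gamma(Iu-y)$ converges exponentially to $u^*$ in $H^1$.*
3. *If $h\le c_0\nu$, every KKT point of (1) has $\|e\|\le C\tau$ and $\|e\|_\infty\le C\tau/\nu$. Under Assumption 3, there is thus no ghost when $\max\{h,\tau\}\le c_0\nu$.*

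Consider a flow satisfying Assumption 3, measured on a grid of $N$ sensors with $\tau\le c_0\nu$. Once $N$ exceeds a constant times $\mathrm{Re}$, the data determine the flow, and with exact data a simple algorithm finds it from any initial state. Ghosts persist until $N$ reaches order $\mathrm{Re}^2$.

**On implementation:** The states with $g<0$, $f<\varepsilon^2$ and $m>1/2$ form a nonempty open subset of $\mathcal H$. Any network that reaches this set has an open set of trapped initial parameters. An example is a sufficiently wide network for the stream function and pressure, with periodic input features, a trainable mean velocity, and GELU or tanh activation. Such networks approximate smooth functions together with their derivatives (Pinkus, 1999, Theorem 4.1).

The barrier also stops any continuous training path that increases neither loss, such as the conflict-free flow behind the method of Liu et al. (2025). By the last part of Theorem 1, static pretraining can itself end at a ghost. We do not estimate how often random initialization reaches a ghost, and large steps or momentum may cross the barrier.

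## 4 Case Study: Uniform Stream with Unknown Velocity

Take $F=0$ and $p^*=0$, and let $u^*$ be a constant vector of unit length. The task is to find this vector, much as Williams et al. (2024) find an unknown voltage. Put $E=u\cdot\nabla u+\nabla p$. The orthogonality (4) in the appendix gives

$$f=\nu^2\|\Delta u\|^2+\|E\|^2 .$$

The exact solutions are therefore the constant flows, and one sensor identifies the true one.

Without data, the loss has no spurious stationary point at any Reynolds number, because

$$Df[(u,2p)]=2\nu^2\|\Delta u\|^2+4\|E\|^2\ge2f .$$

With very dense and accurate data, every KKT point is again an exact solution. Let $\max\{h,\tau\}\le c_0\nu$. At a KKT point, $Df[(e,q)]\le0$ by (14) below, while

$$\tfrac12Df[(e,q)]=\nu^2\|\Delta e\|^2+\langle E,E+e\cdot\nabla e\rangle\ge\nu^2\|\Delta e\|^2+\tfrac12\|E\|^2-\tfrac12\|e\cdot\nabla e\|^2 .$$

The bounds (5) and $\|\nabla e\|\le\|\Delta e\|$ give $\|e\cdot\nabla e\|\le C\|e\|\|\Delta e\|$. Theorem 4 gives $\|e\|\le Cc_0\nu$. For small $c_0$ the right side is at least $f/2$, so $f=0$.

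Between these two regimes, Theorem 1 applies.

| Data, with $\ell=\max\{h,\tau\}$ | Landscape in $\mathcal H$ |
|---|---|
| No sensors | Every stationary point solves the PDE |
| $C_0\nu\le\ell\le c_0\sqrt\nu$ | A ghost exists |
| $\ell\le c_0\nu$ | Every KKT point solves the PDE |

Here neither $f$ nor $g$ has a spurious stationary point, so the trap comes entirely from combining them. Hypotheses on the two losses separately cannot exclude it. In particular, the convergence theorem of Williams et al. (2024) needs the additional hypothesis that the minimizer is the only KKT point. The pair $f=-5\theta_1^2+3\theta_1+4\theta_2$, $g=|\theta|^2-1$ meets its stated assumptions and has the non-optimal fixed point $(3/5,-4/5)$.

## 5 Conclusion

For steady periodic planar flows with speed bounded below, constrained PINN training needs far more data to be free of ghosts than the inverse problem needs to be well posed. Within the range $\ell\le c_0\sqrt\nu$, ghosts appear when the sensor spacing or the tolerance exceeds a constant multiple of $\nu$, and are absent below a smaller multiple. The barrier around them comes from the equations and is the same for every architecture.

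The constants are not optimized, and the density $\eta$ in Theorem 3 is not quantified. We have not treated flows with stagnation points observed on a regular grid, solid walls, three dimensions or time dependence. Theorem 4 suggests nudging as a pretraining step for QPGD, which remains to be tested.

## Appendix

The generic constant $C$ depends only on $\Gamma$ and $U$, and not on $c_0,c_1,C_0$. We first fix $c_0,c_1\le1$ small and then fix $C_0$ large.

We use three standard facts about $e\in H^2(\mathbb T^2;\mathbb R^2)$. If $\operatorname{div}e=0$, conservation of energy and enstrophy gives

$$\langle e\cdot\nabla e+\nabla q,\,e\rangle=\langle e\cdot\nabla e+\nabla q,\,\Delta e\rangle=0 .\tag{4}$$

Integration by parts and Agmon's inequality give

$$\|\nabla^2e\|=\|\Delta e\|,\qquad\|\nabla e\|^2\le\|e\|\|\Delta e\|,\qquad\|e\|_\infty^2\le C\|e\|(\|e\|+\|\Delta e\|).\tag{5}$$

For $|x-x'|\le s\le1/4$, the embedding $H^2\subset C^{0,1/2}$ on a disc, Poincaré's inequality and scaling give

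$$|e(x)-e(x')|^2\le C\,\frac{|x-x'|}{s}\int_{B(x,2s)}\big(|\nabla e|^2+s^2|\nabla^2e|^2\big).\tag{6}$$

With $\mathcal Le=u^*\cdot\nabla e+e\cdot\nabla u^*$, the residual is

$$r=-\nu\Delta e+\mathcal Le+e\cdot\nabla e+\nabla q .\tag{7}$$

**Proposition 5 (Sampling and Stability).** *Let Assumption 1 hold. Every state satisfies*

$$\nu\|\Delta e\|\le\|r\|+2\Gamma\|e\| .\tag{8}$$

*If $h\le2c_0\sqrt\nu$, then, with an absolute constant $C_S\ge1$,*

$$\|e-Ie\|\le C(h\|\nabla e\|+h^2\|\Delta e\|),\qquad\|e\|\le C_S(\|Ie\|+h^2\|\Delta e\|),\tag{9}$$

$$\|e\|+\nu\|\Delta e\|\le C(\|r\|+\|Ie\|).\tag{10}$$

*In that case $f$ attains its minimum on every nonempty weakly closed set of feasible states. Each static loss with $\lambda>0$ attains its minimum on every nonempty weakly closed subset of $\mathcal H$.*

*Proof.* Since $\operatorname{div}u^*=0$, integration by parts gives $|\langle u^*\cdot\nabla e,\Delta e\rangle|\le\Gamma\|\nabla e\|^2$. Hence $|\langle\mathcal Le,\Delta e\rangle|\le2\Gamma\|e\|\|\Delta e\|$. Pairing (7) with $-\Delta e$ and using (4) proves (8).

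For the first part of (9), apply (6) with $s=h$ and with $x'$ the sensor nearest to $x$, and integrate in $x$. The second part follows from (5) and Young's inequality. Inserting it in (8) proves (10) once $16\Gamma C_Sc_0^2\le1$.

By (10) and (7), a set on which $f$ and $\|Ie\|$ are bounded is bounded in $\mathcal H$. Weak convergence in $H^2$ implies convergence in $C^0\cap H^1$. Thus $f$ is weakly sequentially lower semicontinuous, while $g$, $m$ and $m_i$ are weakly sequentially continuous. The direct method gives the minimizers. ∎

**Proposition 6 (Barrier).** *Let Assumption 1 hold and let $\ell$ satisfy (3). Suppose that $|u^*|\ge U$ on the support of $e$, and that*

$$\|r\|\le\varepsilon,\qquad\|e\|\le C_S\,\ell^2\big(\varepsilon/\nu+\|\Delta e\|\big).$$

*Then the maximum of $|e|/|u^*|$ over that support is not $1/2$.*

*Proof.* Suppose that the maximum equals $1/2$ and is attained at $x_0$.

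*Step 1: size of the error.* By (8) and $2\Gamma C_S\ell^2\le\nu/2$, we have $\nu\|\Delta e\|\le3\varepsilon$. Since $\ell R=\ell^2/\nu\le1$, the hypothesis and (5) give

$$\|e\|\le C\ell R\varepsilon\le C\varepsilon,\qquad\|\nabla e\|+\ell\|\nabla^2e\|\le CR\varepsilon .\tag{11}$$

*Step 2: the error is nearly constant along streamlines.* A nonvanishing planar field $u$ satisfies $|u|^2\partial_j\arg u=u_1\partial_ju_2-u_2\partial_ju_1$. If $\operatorname{div}u=0$, this gives

$$u\cdot\nabla u=|u|^2\,\nabla^\perp\arg u .$$

The curl of this identity is the equation for the flow angle used by Hamel and Nadirashvili (2019).

Let $\vartheta\in[-\pi/6,\pi/6]$ be the angle from $u^*$ to $u$, with $\vartheta=0$ off the support of $e$. Because $|e|\le|u^*|/2$, and $u^*\ne0$ near that support, $\vartheta$ is a single-valued function in $H^1(\mathbb T^2)$. Applying the identity to $u$ and to $u^*$ yields

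$$u\cdot\nabla u-u^*\cdot\nabla u^*=|u|^2\nabla^\perp\vartheta+b,\qquad b=\Big(\frac{|u|^2}{|u^*|^2}-1\Big)u^*\cdot\nabla u^*,$$

with $b=0$ off the support of $e$ and $|b|\le3\Gamma|e|$. Thus

$$r=-\nu\Delta e+|u|^2\nabla^\perp\vartheta+b+\nabla q .$$

Pair this with $\nabla^\perp\vartheta$. The pressure drops out, and $|u|\ge U/2$ on the support of $\vartheta$, so

$$\tfrac14U^2\|\nabla\vartheta\|\le\|r\|+\nu\|\Delta e\|+3\Gamma\|e\|\le C\varepsilon .$$

Since $u\cdot\nabla e=|u|^2\nabla^\perp\vartheta+b-e\cdot\nabla u^*$ and $|u|\le2\Gamma$, we obtain $\|u\cdot\nabla e\|\le C\varepsilon$.

*Step 3: an anisotropic Sobolev inequality.* Choose local orthonormal coordinates in which $u^*(x_0)=(a,0)$, where $a\ge U$. Let $D$ be the disc about $x_0$ of radius $\min\{1/4,U/(8\Gamma)\}$. On $D$ we have $|u^*-u^*(x_0)|\le a/8$ and $|e|\le9a/16$. Hence $u_1\ge U/4$ there.

Take a cutoff $\chi\in C_c^\infty(D;[0,1])$ with $|\nabla\chi|\le C$ that equals one on the concentric disc of half the radius. Put $v=\chi e$. Steps 1 and 2 give

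$$Q:=\|u\cdot\nabla v\|\,\|\nabla v\|\le CR\varepsilon^2=\frac{Cc_1^2}{\log^2R}.$$

We follow the proof of Ladyzhenskaya's inequality, with the flux of $u$ in place of one coordinate derivative. Write $(s_1,s_2)$ for the local coordinates, and let $\Phi=|v|^k$ for an integer $k\ge2$. Since $\operatorname{div}(u\Phi)=u\cdot\nabla\Phi$,

$$\frac U4\sup_{s_1}\int\Phi\,ds_2\le\sup_{s_1}\int u_1\Phi\,ds_2\le\int|u\cdot\nabla\Phi|,\qquad\int\sup_{s_2}\Phi\,ds_1\le\int|\nabla\Phi| .$$

Multiplying these bounds and applying the Cauchy–Schwarz inequality to each factor gives

$$\int|v|^{2k}\le\frac{4k^2Q}{U}\int|v|^{2k-2}.$$

By (11), $\|v\|^2\le C\ell^2R$. Iteration therefore gives

$$\int|v|^{2k}\le C\ell^2R\,\Big(\frac{4k^2Q}{U}\Big)^{k-1}.\tag{12}$$

*Step 4: contradiction.* By (6) with $s=\ell$ and by (11), we have $|e(x)-e(x_0)|^2\le CR|x-x_0|/\ell$ for $|x-x_0|\le\ell$. Since $|e(x_0)|\ge U/2$, it follows that $|v|\ge U/4$ on a disc of radius $\ell/(CR)$. Comparing with (12),

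$$1\le CR^3\Big(\frac{64k^2Q}{U^3}\Big)^{k-1}.$$

Take $k=1+\lceil4\log R\rceil$. For small $c_1$ the expression in parentheses is at most $1/3$, so the right side is at most $C/R$. This is impossible for $R\ge C_0$. ∎

**Proposition 7 (A Vortex Pair of Small Loss).** *Let Assumption 1 hold, let $\ell$ satisfy (3), let $|u^*(z)|\ge U$, and let $\sigma\in(0,1]$. There is a perturbation $(e,q)$, supported in the open disc $B(z,\sigma\ell)$, with*

$$\|e\|_\infty\le C,\qquad\|r\|\le C\sigma^{-1}R^{-2/3},$$

*and with $|e|>|u^*|/2$ at some point.*

*Proof.* We use the classical Lamb–Chaplygin dipole (see Meleshko and van Heijst, 1994). Let $\kappa$ be the first positive zero of the Bessel function $J_1$. For $X=(\varrho\cos\phi,\varrho\sin\phi)\in\mathbb R^2$, set

$$\psi(X)=\begin{cases}-\dfrac{2J_1(\kappa\varrho)}{\kappa J_0(\kappa)}\sin\phi,&\varrho\le1,\\[2mm]-(\varrho-\varrho^{-1})\sin\phi,&\varrho\ge1.\end{cases}$$

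Both expressions vanish on the unit circle and have radial derivative $-2\sin\phi$ there. Also $\Delta\psi=-\kappa^2\psi\mathbf 1_{\varrho<1}$ is continuous. Thus $\psi$ is $C^2$ and piecewise smooth, and so lies in $W^{3,\infty}_{\rm loc}$.

The field $V=\nabla^\perp\psi$ satisfies $V\cdot\nabla V=\nabla|V|^2/2-\Delta\psi\,\nabla\psi$. Therefore

$$V\cdot\nabla V+\nabla P=0,\qquad P=\tfrac12\big(1-|V|^2-\kappa^2\psi^2\mathbf 1_{\varrho<1}\big).$$

The field $V$ tends to $(1,0)$ at infinity and vanishes at $X=(1,0)$. For $\varrho>1$, the function $\Psi=\psi+X_2$ equals $X_2/\varrho^2$. There $\nabla^j\Psi=O(\varrho^{-1-j})$ and $\nabla^jP=O(\varrho^{-2-j})$.

Let $\Lambda=R^{1/3}\ge4$. Fix a smooth cutoff $\chi$ that is supported in the open unit disc and equals one on $B(0,1/2)$. Define

$$W=\nabla^\perp\big(\chi(X/\Lambda)\Psi\big),\qquad\Pi=\chi(X/\Lambda)P .$$

The inviscid residual $\partial_1W+W\cdot\nabla W+\nabla\Pi$ is supported in $\Lambda/2\le\varrho\le\Lambda$ and is $O(\Lambda^{-3})$ there. Its $L^2$ norm is thus $O(\Lambda^{-2})$. The quantities $\|W\|_\infty$, $\|W\|$, $\|\varrho\nabla W\|$ and $\|\Delta W\|$ are bounded uniformly in $\Lambda$.

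Choose local coordinates in which $u^*(z)=(a,0)$ with $a>0$. Put $\rho=\sigma\ell/\Lambda$ and

$$e(x)=a\,W\big((x-z)/\rho\big),\qquad q(x)=a^2\,\Pi\big((x-z)/\rho\big).$$

Split the residual as

$$r=\big[a\,\partial_1e+e\cdot\nabla e+\nabla q\big]-\nu\Delta e+\big[(u^*-u^*(z))\cdot\nabla e+e\cdot\nabla u^*\big].$$

By scaling, the three parts have norms at most $C\Lambda^{-2}$, $C\nu/\rho$ and $C\rho$. Here $\Lambda^{-2}=R^{-2/3}$, $\nu/\rho=\sigma^{-1}R^{-2/3}$ and $\rho\le\ell\le1/R$. This proves the bound on $r$.

At $x=z+(\rho,0)$ we have $|e|=a$, while $|u^*|\le a+\Gamma\ell<2a$. ∎

**Proof of Theorem 1.** Take $C_0$ large enough that $R\varepsilon\ge2$. Since $h\le\ell$, Proposition 6 and (9) give

$$f\le\varepsilon^2\ \text{ and }\ \|Ie\|\le\ell^2\varepsilon/\nu=R\varepsilon\ell\quad\Longrightarrow\quad m\ne\tfrac12 .\tag{13}$$

A feasible state has $\|Ie\|\le\tau+\delta\le2\ell$. This proves part 1.

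For part 2, apply Proposition 7 at a point $z$ whose distance from the sensors is $h$.

**Case 1:** $h\ge\sigma\ell$. The support of $e$ contains no sensor, so $Ie=0$.

**Case 2:** $h<\sigma\ell$. Then $\ell=\tau$, and $Ie$ vanishes outside $B(z,2\sigma\ell)$. Hence $\|Ie\|\le C\sigma\ell$. We fix $\sigma$ so that this is at most $\ell/4$.

In both cases $\|Iu-y\|\le3\tau/4$ and $m>1/2$. Also $f\le CR^{-4/3}$, which is less than $\varepsilon^2$ for $R\ge C_0$.

For part 3, minimize $f$ over $\{g\le0,\ m\ge1/2\}$ using Proposition 5. By part 2 the minimizer has $f<\varepsilon^2$, and then by part 1 it has $m>1/2$. Since $m$ is continuous, it is a local minimizer of (1). A global minimizer has $r=0$, so (10) and (5) give $\|e\|_\infty\le C\tau/\sqrt\nu\le Cc_0<U/2$. The ghost is therefore not global.

For the static loss, use the same vortex pair. In Case 1 its data term vanishes. In Case 2 we now have $\lambda=\nu^2/\ell^4$, so its data term is at most $R^{-2}$. A minimizer of the static loss over $\{m\ge1/2\}$ therefore has loss below $\varepsilon^2$. It satisfies $\|Ie\|\le\varepsilon/\sqrt\lambda\le\ell^2\varepsilon/\nu$, so $m>1/2$ by (13). Its loss is positive by (10), while the true state has loss zero. ∎

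**Proof of Corollary 2.** Along the flow, (2) gives $\dot g\le-cg$, so $g$ stays nonpositive. Then $\dot f=-|\xi|^2+c\alpha g\le0$. By Theorem 1, the continuous function $m$ never equals $1/2$.

For the iteration we use the penalty function $V_\beta=f+\beta g_+$ from Williams et al. (2024), where $g_+=\max\{g,0\}$. For $0\le s\le\gamma$, (2) gives

$$f(\theta-s\xi)\le f-s|\xi|^2+sc\beta g_++\tfrac12L_fs^2|\xi|^2,$$

$$g_+(\theta-s\xi)\le(1-sc)g_++\tfrac12L_gs^2|\xi|^2 .$$

Hence $V_\beta(\theta-s\xi)\le V_\beta(\theta)$, and $V_\beta\le\varepsilon^2$ on the whole polygon through the iterates. On this polygon $f\le\varepsilon^2$ and $\|Iu-y\|^2\le\tau^2+\varepsilon^2/\beta\le2\ell^2$, so $\|Ie\|\le2\ell$. By (13), $m$ never equals $1/2$ there. ∎

**Proof of Theorem 3.** Fix $\mathcal J$. Let $\mathcal C$ be the weakly closed set of states with $m_i\ge1/2$ for $i\in\mathcal J$ and $m_i\le1/2$ otherwise. Let $\mathcal C_0\subset\mathcal C$ consist of the states whose error $e$ vanishes outside the discs. By Proposition 7 with $\sigma=1$, $\mathcal C_0$ is nonempty.

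*Step 1: different discs interact weakly.* In $\mathcal C_0$ we have $e=\sum_ie_i$, where $e_i\in H^2$ is divergence free and supported in $\bar B_i$. Let $\mathbb P$ be the $L^2$ projection onto divergence-free fields, and put

$$A_i=-\nu\Delta e_i+\operatorname{div}(u^*\otimes e_i+e_i\otimes u^*+e_i\otimes e_i),\qquad w_i=\mathbb PA_i .$$

Then $\min_pf=\|\sum_iw_i\|^2$. Moreover, $w_i$ is the residual of $u^*+e_i$ for its optimal pressure.

The field $A_i$ has mean zero. Hence the distribution $\zeta_i=\operatorname{curl}A_i=\operatorname{curl}w_i$, which is supported in $\bar B_i$, annihilates affine functions.

Let $\varphi$ be smooth on the doubled disc $2B_i$, and let $\varphi_1$ be its affine Taylor polynomial at the center. Let $\chi_i$ be a cutoff in $2B_i$ that equals one near $\bar B_i$ and has $|\nabla\chi_i|\le C/\ell$. Then

$$|\langle\zeta_i,\varphi\rangle|\le\|w_i\|\,\|\nabla(\chi_i(\varphi-\varphi_1))\|\le C\ell^2\|w_i\|\sup_{2B_i}|\nabla^2\varphi| .$$

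Let $G$ be the Green function of $-\Delta$ on $\mathbb T^2$. It satisfies $|\nabla^4G(x)|\le C|x|^{-4}$, and $\langle w_i,w_j\rangle=\langle\zeta_i,G*\zeta_j\rangle$. Applying the last bound once in each variable gives

$$|\langle w_i,w_j\rangle|\le C(\ell/d_{ij})^4\,\|w_i\|\,\|w_j\|\qquad(i\ne j),$$

where $d_{ij}$ is the distance between the centers. The centers are $C_0\ell$ apart, so the sum over $j\ne i$ of the coefficients is at most $C\,C_0^{-4}\le1/4$.

*Step 2: minimizers over $\mathcal C_0$ satisfy strict inequalities.* Consider any minimizer of $f$ over $\mathcal C_0$. Choose $i$ for which $M=\|w_i\|$ is largest. Replace $e_i$ by the vortex pair if $i\in\mathcal J$, and by zero otherwise. The new state lies in $\mathcal C_0$, and its $i$th term $\bar w_i$ has norm at most $\omega:=CR^{-2/3}$. Minimality and Step 1 give

$$M^2\le\omega^2+2\sum_{j\ne i}\langle\bar w_i-w_i,\,w_j\rangle\le\omega^2+\tfrac12M(\omega+M).$$

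Hence $M\le2\omega<\varepsilon$.

For every $j$, Poincaré's inequality on $B_j$ and (5) give $\|e_j\|\le\ell^2\|\Delta e_j\|$. Proposition 6 therefore applies to $e_j$ and shows that $m_j\ne1/2$.

By (8), we also have $\|\Delta e_j\|\le4\omega/\nu$. For $j\in\mathcal J$, (5) then gives $U^2/4\le C\|e_j\|\,\omega/\nu$. It follows that $\|e\|^2\ge C^{-1}|\mathcal J|\ell^2R^{-2/3}$.

*Step 3: finitely many sensors.* We use a compactness argument in the manner of Kohn and Sternberg (1989). For $\eta\le\ell$ we have $h\le2\ell$, so $f$ has a minimizer over $\mathcal C\cap\{g\le0\}$ by Proposition 5. Every state in $\mathcal C_0$ has $Ie=0$ and is feasible. This minimum is therefore at most $\inf_{\mathcal C_0}f$.

Take any sequence of admissible layouts, data and tolerances with $\eta_k\to0$, and corresponding minimizers $(e^k,q^k)$. They are bounded in $\mathcal H$ by (10) and (7). A subsequence converges weakly to some $(e,q)$, with $e^k\to e$ uniformly.

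Outside the discs, $I_ke^k\to e$ uniformly, while $\|I_ke^k\|\le2\eta_k$. Thus $e$ vanishes there, and the limit lies in $\mathcal C_0$. By lower semicontinuity, it minimizes $f$ over $\mathcal C_0$. By Step 2 and uniform convergence, the members of the subsequence eventually satisfy all the strict inequalities on $m_i$. They also satisfy the lower bound on $\|e\|^2$ with half the constant.

The sequence was arbitrary, so these conclusions hold for all sufficiently small $\eta$. The minimizer is then interior to $\mathcal C$, and hence is a local minimizer of (1). There are finitely many sets $\mathcal J$, so one $\eta$ serves for all of them. ∎

**Proof of Theorem 4.** For part 1, a global minimizer has $r=0$ and $\|Ie\|\le2\tau$. The claim follows from (10) and (5).

For part 2, put $\mu=12\Gamma$ and $w=\mu e-\nu\Delta e$, so that

$$\|w\|^2=\mu^2\|e\|^2+2\mu\nu\|\nabla e\|^2+\nu^2\|\Delta e\|^2 .$$

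Pair the nudged equation with $w$. Using (4), the bound on $\mathcal L$ from Proposition 5, and (9), we get

$$\tfrac12\tfrac d{dt}\langle e,w\rangle+\|w\|^2\le\big(3\Gamma\|e\|+\mu\|e-Ie\|\big)\|w\|\le\big(\tfrac14+Cc_0\big)\|w\|^2 .$$

For small $c_0$, this gives $\frac d{dt}\langle e,w\rangle\le-\|w\|^2\le-\mu\langle e,w\rangle$. Since $\langle e,w\rangle=\mu\|e\|^2+\nu\|\nabla e\|^2$, part 2 follows.

For part 3, suppose first that the constraint is active. Then $\langle Iu-y,Ie\rangle\ge\tau(\tau-\delta)>0$. If it is inactive, the multiplier is zero. In either case a KKT point satisfies

$$Df[(e,\tilde q)]\le0\quad\text{for every }\tilde q\in H^1 .\tag{14}$$

With $\tilde q=2q$, this reads $\langle r,\,2r+\nu\Delta e-\mathcal Le\rangle\le0$. Therefore $2\|r\|\le\nu\|\Delta e\|+\|\mathcal Le\|$. Using (8) twice,

$$\|r\|\le3\Gamma\|e\|+\Gamma\|\nabla e\|,\qquad\nu\|\Delta e\|\le5\Gamma\|e\|+\Gamma\sqrt{\|e\|\|\Delta e\|}.$$

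Young's inequality gives $\nu^2\|\Delta e\|\le C\|e\|$. By (9), $\|e\|\le2C_S\tau+C(h/\nu)^2\|e\|$. For $h\le c_0\nu$ the last term is absorbed, so $\|e\|\le C\tau$. Finally, (5) gives $\|e\|_\infty\le C\tau/\nu$. ∎

## References

A. Allibhoy and J. Cortés. Control barrier function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automat. Control* 69, 2024.

A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.* 24, 2014.

G. Cox. (Non)uniqueness of critical points in variational data assimilation. *Physica D* 300, 2015.

C. Foias and R. Temam. Determination of the solutions of the Navier–Stokes equations by a set of nodal values. *Math. Comp.* 43, 1984.

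N. B. Frank, J. L. Pughe-Sanford, and S. J. Grauer. Degree-of-freedom and optimization-dynamic effects on the observability of Kuramoto–Sivashinsky systems. arXiv:2511.13643, 2025.

V. Gopakumar, S. Pamela, and D. Samaddar. Loss landscape engineering via data regulation on PINNs. arXiv:2205.07843, 2022.

F. Hamel and N. Nadirashvili. A Liouville theorem for the Euler equations in the plane. *Arch. Ration. Mech. Anal.* 233, 2019.

R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh A* 111, 1989.

A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, and M. W. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.

J. Lemoine and A. Münch. A fully space-time least-squares method for the unsteady Navier–Stokes system. arXiv:1909.05034, 2019.

X. Li, E. V. Hawkins, L. G. Rebholz, and D. Vargun. Accelerating and enabling convergence of nonlinear solvers for Navier–Stokes equations by continuous data assimilation. arXiv:2306.01172, 2023.

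Q. Liu, M. Chu, and N. Thuerey. ConFIG: Towards conflict-free training of physics informed neural networks. *ICLR*, 2025.

V. V. Meleshko and G. J. F. van Heijst. On Chaplygin's investigations of two-dimensional vortex structures in an inviscid fluid. *J. Fluid Mech.* 272, 1994.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378, 2019.

M. Raissi, A. Yazdani, and G. E. Karniadakis. Hidden fluid mechanics: Learning velocity and pressure fields from flow visualizations. *Science* 367, 2020.

J. Sirignano, K. Spiliopoulos, and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

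A. Williams, C. Leon, and A. Scheinker. QP based constrained optimization for reliable PINN training. arXiv:2412.13403, 2024.

Z. Zheng, P. Beck, T. Yang, O. Ashtari, J. P. Parker, and T. M. Schneider. Ghost states underlying spatial and temporal patterns: How nonexistent invariant solutions control nonlinear dynamics. *Phys. Rev. E*, 2025.
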